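# A ONE-QUARTER THEOREM FOR NEWTON'S METHOD IN ONE COMPLEX VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an analytic function of one complex variable, the radius of a disc on which the inverse function exists is by itself enough to guarantee the convergence of Newton's method. Three criteria are proved, with the constants $1/4$, $\sqrt5-2$ and $1/4$. None of these can be enlarged, even for polynomials, and the first two criteria come with best possible error bounds. In particular, the constant $1/9$ in Smale's criterion of 1981 is replaced by its exact value $\sqrt5-2$. No criterion of this kind holds in dimension greater than one.

Let $f$ be analytic in a domain $D\subset\mathbf C$, and consider Newton's method

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\qquad n=0,1,\cdots. \tag{0.1}$$

As in Wang [1], we say that $f_x^{-1}$ *exists* on the open disc $\mathrm B(f(x),\rho)$ if there is an analytic map $f_x^{-1}$ of this disc into $D$ such that

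$$f_x^{-1}(f(x))=x,\qquad f(f_x^{-1}(y))=y\quad\text{for all } y\in \mathrm B(f(x),\rho). \tag{0.2}$$

For entire $f$, the largest such $\rho$ is the radius of convergence of the Euler series, that is, of the Taylor series of $f_x^{-1}$.

In [1] a Lipschitz condition on $f'$ produces one number $b$ that serves two purposes. It gives a ball on which $f_{x_0}^{-1}$ exists, and it gives the threshold for the convergence of (0.1). We ask how much of the second conclusion is contained in the first. If the Lipschitz condition is forgotten and only $\rho$ is known, exactly when must (0.1) converge?

We show that each of the following conditions is sufficient. In the first two, $x^*$ is a zero of $f$.

1. $f_{x^*}^{-1}$ exists on $\mathrm B(0,\rho)$, and $|x_0-x^*|<\rho/(4|f'(x^*)|)$.
2. $f_{x^*}^{-1}$ exists on $\mathrm B(0,\rho)$, $x_0$ lies in its range, and $|f(x_0)|<(\sqrt5-2)\rho$.
3. $f_{x_0}^{-1}$ exists on $\mathrm B(f(x_0),\rho)$, and $|f(x_0)|<\rho/4$.

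All three constants are exact. The first criterion says that the whole disc supplied by Koebe's one-quarter theorem is attracted to the zero. Vigneron and Mihalache [2] obtained it with $0.1215\cdots$ in place of $1/4$. Smale [3] obtained the polynomial form of the second with $1/9$ in place of $\sqrt5-2=0.2360\cdots$. Inserting the sharp coefficient bounds into [1] gives the third with $0.0785\cdots$. These results are discussed in Sections 2–4.

## 1. The range of the inverse function

By (0.2), $f_x^{-1}$ is univalent. Let $\mathbb D=\mathrm B(0,1)$, and let $S$ be the class of univalent functions $G$ on $\mathbb D$ with $G(0)=0$ and $G'(0)=1$. Koebe's theorem states that $G(\mathbb D)\supset \mathrm B(0,1/4)$ for every $G\in S$. We write

$$k(w)=\frac{w}{(1+w)^2},\qquad K(x)=k^{-1}(x)=\frac{1-\sqrt{1-4x}}{1+\sqrt{1-4x}},\qquad q(x)=1-\sqrt{1-4x}.$$

The function $K$ maps $\mathbf C\setminus[1/4,\infty)$ onto $\mathbb D$, and

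$$x-\frac{K(x)}{K'(x)}=x\,q(x). \tag{1.1}$$

The next theorem shows that $K$ can play the part of a majorizing function.

**Theorem 1.1.** *Let $G\in S$ and $F=G^{-1}$. Then*

$$\left|x-\frac{F(x)}{F'(x)}\right|\le |x|\,q(|x|),\qquad |x|<\frac14 . \tag{1.2}$$

*Equality holds for $F=K$ and $0\le x<1/4$.*

The proof rests on two lemmas. For $G\in S$ and $0<|w|<1$, put

$$T=\log\frac{1+|w|}{1-|w|},\qquad v=\frac{wG'(w)}{G(w)},$$

and define real numbers $a,\eta,E,\psi$ by

$$z=a+i\eta=\log v+T,\qquad E+i\psi=\log\frac{G(w)}{w}+2\log(1+|w|). \tag{1.3}$$

Here $\log v$ and $\log(G(w)/w)$ are the analytic branches vanishing at $w=0$. All four numbers are zero when $G=k$ and $w>0$.

**Lemma 1.2.** *With this notation,*

$$|z-T|\le T,\qquad |E+i\psi-T|\le T, \tag{1.4}$$

$$0\le E\le a, \tag{1.5}$$

$$|z|^2+e^{2T}\bigl(1-4|G(w)|\bigr)\le 1. \tag{1.6}$$

*Proof.* We use Löwner's theorem ([4]; see [5, §§3.2–3.3]). It states that $S$ has a subset, dense for locally uniform convergence, whose members are locally uniform limits $G(w)=\lim_{t\to\infty}e^tW(w,t)$. Here $W(\cdot,t):\mathbb D\to\mathbb D$ is univalent and

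$$\frac{\partial W}{\partial t}=-Wp,\qquad p=\frac{1+\kappa(t)W}{1-\kappa(t)W},\qquad W(w,0)=w,$$

with $\kappa$ continuous and $|\kappa|=1$. The asserted inequalities pass to locally uniform limits, so it suffices to treat such $G$.

Differentiation gives

$$\frac{\partial}{\partial t}\log\frac{e^tW}{w}=1-p,\qquad \frac{\partial}{\partial t}\log\frac{w\,\partial_wW}{W}=\frac{1-p^2}{2}. \tag{1.7}$$

Fix $w$ and write $|W|=\tanh(\sigma/2)$. Then $p$ lies on the circle with diameter $[e^{-\sigma},e^{\sigma}]$. Hence, for a real $\theta$,

$$p=\cosh\sigma+e^{i\theta}\sinh\sigma,\qquad \xi:=\operatorname{Re}p=\cosh\sigma+\cos\theta\sinh\sigma\in[e^{-\sigma},e^{\sigma}].$$

Moreover,

$$\frac{d\sigma}{dt}=-\xi\sinh\sigma,\qquad \frac{p^2-1}{2}=e^{i\theta}\xi\sinh\sigma .$$

As $t$ runs from $0$ to $\infty$, $\sigma$ decreases from $T$ to $0$. We integrate (1.7) with $\sigma$ as the variable and use

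$$2\log(1+|w|)=\int_0^T\frac{1-e^{-\sigma}}{\sinh\sigma}\,d\sigma .$$

The result is

$$z=\int_0^T(1-e^{i\theta})\,d\sigma,\qquad E=\int_0^T\frac{e^{-\sigma}(1-\cos\theta)}{\xi}\,d\sigma,\qquad \psi=-\int_0^T\frac{\sin\theta}{\xi}\,d\sigma. \tag{1.8}$$

The first inequality in (1.4) follows at once. For the second, note that

$$E+i\psi-T=-\int_0^T\frac{\sinh\sigma+\cos\theta\cosh\sigma+i\sin\theta}{\xi}\,d\sigma,$$

where the integrand has modulus one. The bound $\xi\ge e^{-\sigma}$ gives (1.5).

By the Cauchy–Schwarz inequality and the bound $\xi\le e^\sigma$,

$$|z|^2\le\int_0^T2e^{2\sigma}d\sigma\int_0^Te^{-2\sigma}(1-\cos\theta)\,d\sigma\le(e^{2T}-1)E .$$

Finally, (1.3) gives $4|G(w)|=(1-e^{-2T})e^E$, so

$$e^{2T}\bigl(1-4|G(w)|\bigr)=1-(e^{2T}-1)(e^E-1)\le 1-(e^{2T}-1)E .$$

Adding the last two inequalities proves (1.6). □

Since $|\log v|\le T$ by (1.4), we also have

$$|v|\le e^T,\qquad |1-v|\le e^T-1. \tag{1.9}$$

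**Lemma 1.3.** *If $T>0$, $|z|\le1$ and $|z-T|\le T$, then*

$$|e^T-e^z|\le e^T-\sqrt{1-|z|^2}.$$

*Proof.* Write $z=a+i\eta$ and $m=\sqrt{1-|z|^2}$. The case $z=0$ is trivial. Otherwise $a>0$ and $T_0:=|z|^2/(2a)\le T$. Since

$$|e^T-e^z|\le e^T-e^{T_0}+|e^{T_0}-e^z|,$$

we may assume that $T=T_0$. Then $|z-T|=T$ and $|z|^2=2aT$.

Suppose first that $T\le1$. Integrate $e^\zeta$ along the segment from $T$ to $z$, and use $e^{\tau a}-1\le a(e^\tau-1)$, which holds because $0\le a\le1$. We get

$$\begin{aligned}|e^T-e^z|&\le T\int_0^1e^{(1-\tau)T+\tau a}d\tau=e^T-1+T\int_0^1e^{(1-\tau)T}(e^{\tau a}-1)\,d\tau\\&\le e^T-1+aT\int_0^1e^{1-\tau}(e^\tau-1)\,d\tau=e^T-1+\frac{|z|^2}{2}\le e^T-m.\end{aligned}$$

Now suppose that $T>1$, so that $2a<1$. We have

$$\cos\eta\ge1-\frac{\eta^2}{2}=1-aT+\frac{a^2}{2}>0,\qquad m\le1-aT-\frac{a^2T^2}{2}.$$

Together with $e^a\ge1+a$, these give

$$e^a\cos\eta-m\ge a+\tfrac12a^2(T-1)^2\ge a.$$

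Therefore

$$\begin{aligned}(e^T-m)^2-|e^T-e^z|^2&=2e^T(e^a\cos\eta-m)-2aT-(e^{2a}-1)\\&\ge2a\bigl(e^T-T-(e-1)\bigr)\ge0.\qquad\square\end{aligned}$$

*Proof of Theorem 1.1.* Let $0<|x|<1/4$ and $w=F(x)$. Then

$$x-\frac{F(x)}{F'(x)}=G(w)-wG'(w)=x(1-v). \tag{1.10}$$

By (1.6), $|z|<1$ and $\sqrt{1-|z|^2}\ge e^T\sqrt{1-4|x|}$. By (1.4), Lemma 1.3 applies, and

$$|1-v|=e^{-T}|e^T-e^z|\le1-e^{-T}\sqrt{1-|z|^2}\le q(|x|).$$

The statement on equality is (1.1). □

*Remark.* The two discs in (1.4) are due to Grunsky [6]. Integrating Löwner's equation with $|W|$ as the variable is a classical device, and the joint range of the two logarithms in (1.3) has been studied by Löwner's method; see [5, Chapter 3] and Gutlyanskii [7]. The inequality needed here is (1.6). A point of the Koebe disc can be arbitrarily close to the boundary of $G(\mathbb D)$, and there the Newton step is much longer than the distance to the boundary. Inequality (1.6) controls the direction of that step, since it forces $|\arg v|<1$.

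## 2. Convergence of Newton's method near a zero

In this section $f(x^*)=0$, $f_{x^*}^{-1}$ exists on $\mathrm B(0,\rho)$, and $R=\rho/|f'(x^*)|$. The majorizing sequence is the Newton sequence of $K$,

$$t_{n+1}=t_n\,q(t_n). \tag{2.1}$$

On $(0,1/4)$ we have $q<1$, and both $q(t)$ and $q(t)/t$ increase. Hence

$$q(t_{n+1})\le q(t_n)^2\qquad\text{whenever } 0\le t_n<1/4, \tag{2.2}$$

and such a sequence tends to zero quadratically.

**Theorem 2.1.** *Suppose that $t_0:=|x_0-x^*|/R<1/4$. Then $x_0\in D$, the sequence (0.1) is well defined, and for all $n\ge0$*

$$|x_{n+1}-x^*|\le q(t_n)|x_n-x^*|,\qquad |x_n-x^*|\le Rt_n. \tag{2.3}$$

*In particular $|x_n-x^*|\le q(t_0)^{2^n-1}|x_0-x^*|$. For $f=K$, $\rho=1$ and $x_0=t_0$, equality holds in (2.3) for every $n$.*

**Theorem 2.2.** *Suppose that $x_0\in f_{x^*}^{-1}(\mathrm B(0,\rho))$ and*

$$r:=|f(x_0)|/\rho<\sqrt5-2.$$

*Then (0.1) is well defined and converges to $x^*$. The bounds (2.3) hold for all $n\ge1$, with (2.1) started from*

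$$t_1=\frac{2r^2}{(1-r)^3}<\frac14. \tag{2.4}$$

*For $f=K$, $\rho=1$ and $x_0=k(-r)$, they are equalities for every $n\ge1$.*

*Proof of Theorems 2.1 and 2.2.* Newton's method commutes with affine changes of $x$ and is unchanged when $f$ is multiplied by a nonzero constant. So we may take $x^*=0$ and $\rho=f'(0)=1$. Then $G=f_{x^*}^{-1}\in S$, and $f=G^{-1}$ on the set $G(\mathbb D)\subset D$, which contains $\mathrm B(0,1/4)$. Theorem 2.1 follows by induction from Theorem 1.1 and (2.2).

For Theorem 2.2, write $G(w)=\sum a_jw^j$ and $x_0=G(w)$ with $|w|=r$. By de Branges' theorem [8], $|a_j|\le j$. Hence

$$|x_1|=|G(w)-wG'(w)|\le\sum_{j\ge2}j(j-1)r^j=\frac{2r^2}{(1-r)^3}.$$

This is less than $1/4$, because

$$(1-r)^3-8r^2=(1+r)(1-4r-r^2)>0.$$

From $x_1$ on, the same induction applies. For $G=k$ and $w=-r$ we get $x_1=t_1$, and then $x_n=t_n$ by (1.1). □

*Remark.* Vigneron and Mihalache [2, Theorem 13] also use de Branges' theorem. They show that $\mathrm B(0,0.1215\cdots)$ lies in the immediate basin of $0$ for the Newton map of $G^{-1}$, and that this disc contains $G(\mathrm B(0,0.0987\cdots))$. Theorems 2.1 and 2.2 raise these two radii of attraction to $1/4$ and $\sqrt5-2$.

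## 3. Under a premise at the initial point

We now turn to the situation of [1], in which the disc is centered at $f(x_0)$ and no zero is given in advance.

**Theorem 3.1.** *Suppose that $f_{x_0}^{-1}$ exists on $\mathrm B(f(x_0),\rho)$ and that*

$$r:=|f(x_0)|/\rho<\frac14 .$$

*Then (0.1) is well defined and converges to $x^*=f_{x_0}^{-1}(0)$. For $n\ge1$,*

$$|x_n-x^*|\le\frac{(1-r^2)\rho}{4|f'(x^*)|}\,\delta^{2^{n-1}}\le\left(\frac{1+r}{1-r}\right)^2\frac{\rho}{4|f'(x_0)|}\,\delta^{2^{n-1}}, \tag{3.1}$$

*where*

$$\delta=\frac{4r^2(2+r)}{(1-r)^2}=1-(1-4r)\left(\frac{1+r}{1-r}\right)^2<1. \tag{3.2}$$

Applying Theorem 2.2 to the smaller disc $\mathrm B(0,\rho-|f(x_0)|)$ would give only $r<0.1909\cdots$. To use the whole disc we need two propositions, one for the first step and one for the later steps.

**Proposition 3.2.** *If $g\in S$ and $0<r\le1/4$, then*

$$\frac{|r-g(r)|}{(1-r^2)|g'(r)|}\le\frac{r^2(2+r)}{(1-r)^2}. \tag{3.3}$$

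*Proof.* Use the notation (1.3) for $G=g$ and $w=r$. Put $Q=(1+r)^2$ and $\lambda=e^{-E}\in(0,1]$, so that $r/g(r)=Q\lambda e^{-i\psi}$. By (1.4), $E\le2T$ and $\psi^2\le E(2T-E)$. Also $\lambda E\le1-\lambda$. Hence

$$\begin{aligned}\left|1-\frac r{g(r)}\right|^2&=(Q\lambda-1)^2+2Q\lambda(1-\cos\psi)\\&\le(Q\lambda-1)^2+Q(1-\lambda)(2T-E)\\&=(Q-1)^2+Q(1-\lambda)\bigl[2T-E-Q\lambda-Q+2\bigr].\end{aligned}$$

Since $Q\lambda=e^{\log Q-E}\ge1+\log Q-E$, the bracket is at most

$$2T-\log Q-Q+1=-2\log(1-r)-2r-r^2\le\frac{2r^3}{3(1-r)}\le r^2 .$$

Now $Qr^2\le(Q-1)^2$, and $2-\lambda\le e^E\le e^{2a}$ by (1.5). Therefore

$$\left|1-\frac r{g(r)}\right|^2\le(Q-1)^2(2-\lambda)\le(Q-1)^2e^{2a}.$$

As $|v|=e^{a-T}$, it follows that

$$\frac{|r-g(r)|}{|g'(r)|}=\frac r{|v|}\left|1-\frac r{g(r)}\right|\le re^T(Q-1)=r^2(2+r)\frac{1+r}{1-r}.$$

This is (3.3). □

**Proposition 3.3.** *Let $G\in S$, $F=G^{-1}$ and $0\le r\le1/4$. Then the Newton map $N$ of $F/(1+rF)$ satisfies*

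$$|N(X)|\le4|X|^2,\qquad |X|<\frac14 .$$

*Proof.* With $w=F(X)$ and $v=wG'(w)/G(w)$, we have

$$N(X)=X\Phi(X),\qquad \Phi(X)=1-(1+rw)v .$$

The function $\Phi$ is analytic in $\mathrm B(0,1/4)$ and vanishes at $0$. By the Schwarz lemma it suffices to prove that $|\Phi|<1$. We show that, for $X\neq0$,

$$|1-v|+\tfrac14|wv|<1. \tag{3.4}$$

Put $P=e^T$, so that $|w|=(P-1)/(P+1)$. If $P\le5/3$, then $|w|\le1/4$, and by (1.9) the left side of (3.4) is at most $2/3+5/48<1$.

Let $P>5/3$. By (1.6), $a^2+\eta^2<1$, and in particular $\cos\eta>1/2$. The function $\sqrt{1-u^2}-\log\cos u$ is nonincreasing on $[0,1)$, because $\tan u\le u/\sqrt{1-u^2}$ there. Hence $e^a\le e\cos\eta$. Since $|v|=e^a/P$,

$$2\cos\eta-|v|\ge\left(2-\frac eP\right)\cos\eta>1-\frac e{2P}>\frac{P-1}{2(P+1)}=\frac{|w|}2 .$$

The last inequality is equivalent to $P^2+(3-e)P-e>0$, which holds because $P^2>25/9>e$. Thus

$$|1-v|^2=1-|v|(2\cos\eta-|v|)<1-\tfrac12|wv|,$$

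and (3.4) follows on taking square roots. □

*Proof of Theorem 3.1.* We may assume that $r>0$. Define $g\in S$ by

$$f_{x_0}^{-1}\bigl(f(x_0)(1-u/r)\bigr)=x_0+\mu g(u),\qquad u\in\mathbb D,\qquad \mu=-\frac{f(x_0)}{rf'(x_0)}.$$

Then

$$x_1=x_0+\mu r,\qquad x^*=x_0+\mu g(r),\qquad |\mu|=\frac{\rho}{|f'(x_0)|},\qquad |\mu g'(r)|=\frac{\rho}{|f'(x^*)|}.$$

Introduce

$$X=\frac{x-x^*}{\mu(1-r^2)g'(r)},\qquad G(w)=\frac{g\left(\dfrac{w+r}{1+rw}\right)-g(r)}{(1-r^2)g'(r)} .$$

Then $G\in S$. Let $F=G^{-1}$. Since

$$\frac{w+r}{1+rw}-r=(1-r^2)\frac{w}{1+rw},$$

the function $f$, written in the coordinate $X$, is a nonzero constant multiple of $F/(1+rF)$ on $G(\mathbb D)$.

Let $X_n$ be the coordinate of $x_n$. Proposition 3.2 gives $4|X_1|\le\delta<1$. By Proposition 3.3 and induction, every $X_n$ is defined and $4|X_n|\le\delta^{2^{n-1}}$. This is the first inequality in (3.1). The second follows from Koebe's distortion theorem, $|g'(r)|\le(1+r)/(1-r)^3$. □

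*Remark.* Let us see what coefficient bounds give under the same premise. Normalize $\rho=|f'(x_0)|=1$. By Löwner's sharp estimate [4], the Taylor coefficients of $f-f(x_0)$ at $x_0$ are bounded in modulus by those of

$$K(t)=t+2t^2+5t^3+\cdots.$$

So the invariant $\gamma$ of Smale [9] is at most $4$, and the test $\alpha\le3-2\sqrt2$ of Wang and Han [10] is guaranteed to succeed for $r\le0.0428\cdots$. Theorem 3.1 of [1], with $L=K''$, gives convergence for

$$r\le b=\max_{0\le t<1/4}\bigl(2t-K(t)\bigr)=0.0785\cdots.$$

The coefficient bounds alone cannot give more. Indeed, $r-2x+K(x)$ obeys them at $0$ and is real on $(-\infty,1/4)$, but it has no zero there when $r>b$. Theorem 3.1 reaches $1/4$ by using univalence at every step. For a particular $f$ with small coefficients, the test of [1] may of course succeed where ours does not.

## 4. Under a premise on the critical values

For a polynomial $f$ of degree at least two, put

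$$\rho_f(y)=\min_{f'(c)=0}|f(c)-y| .$$

Smale [3] proved that (0.1) converges if $|f(x_0)|<\rho_f(0)/9$. Related criteria are given by Shub and Smale [11] and by Kim [12]. The role of these radii in the cost of root finding is studied in [13].

Smale's proof uses an inequality between coefficients and critical values, with constant $4$, and he asked whether that constant can be reduced. Jatar and Ng [14] recently showed that it cannot, so the criterion admits no improvement by that route. The exact criterion is part (b) of the next theorem.

**Theorem 4.1.** *Let $f$ be a complex polynomial of degree at least two. Under any one of the following conditions, (0.1) is well defined and converges quadratically to a zero of $f$:*

(a) $|x_0-x^*|<\dfrac14\,\dfrac{\rho_f(0)}{|f'(x^*)|}$ *for a simple zero $x^*$;*

(b) $|f(x_0)|<(\sqrt5-2)\,\rho_f(0)$;

(c) $|f(x_0)|<\dfrac14\,\rho_f(f(x_0))$.

*If the constant in any one of these conditions is enlarged, there are a polynomial $f$ and a point $x_0$ satisfying the new condition for which (0.1) is periodic with period greater than one.*

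In particular, the constants in Theorems 2.1, 2.2 and 3.1 are exact. For the last assertion of the theorem we approximate $K$ by polynomials.

**Lemma 4.2.** *There are polynomials $p_j$ of degree at least two, with critical points $c_j$, such that $p_j\to K$ locally uniformly in $\mathbf C\setminus[1/4,\infty)$ and*

$$c_j\to\frac14,\qquad \liminf_{j\to\infty}\rho_{p_j}(0)\ge1 .$$

The device of adding a high power of a lemniscate polynomial to a Runge approximant is taken from [14, Section 4], where it is credited to a machine-found counterexample to Smale's mean value conjecture. We give the argument in full because we also have to locate a critical point.

*Proof.* Put $\Omega_s=k(\mathrm B(0,s))$, which is a Jordan domain for $0<s<1$. Fix $1/2<s<s'<1$ and let $\varepsilon=1-s$. By Runge's theorem there is a polynomial $u$ such that

$$|u-K|<\varepsilon\quad\text{and}\quad u'\ne0\qquad\text{on }\overline{\Omega_{s'}}.$$

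Hilbert's lemniscate theorem [15, Theorem 5.5.8] states that a compact set with connected complement can be separated by a polynomial lemniscate from the complement of any open neighborhood. So there is a polynomial $H$ with

$$\max_{\overline{\Omega_s}}|H|<1<\min_{\mathbf C\setminus\Omega_{s'}}|H| .$$

After multiplying $H$ by a constant close to $1$, we may assume that $H'\ne0$ on $\Gamma=\{|H|=1\}$. Since $\Gamma\subset\Omega_{s'}\setminus\overline{\Omega_s}$, we have $|u|>s-\varepsilon$ on $\Gamma$. Put

$$u_n=u+H^n.$$

For large $n$, $|u_n-K|<\varepsilon$ on $\overline{\Omega_s}$.

We claim that $\rho_{u_n}(0)>s-\varepsilon$ for large $n$. Otherwise, along a subsequence, there are critical points $\zeta_n$ of $u_n$ with $|u_n(\zeta_n)|\le s-\varepsilon$ and $\zeta_n\to\zeta\in\mathbf C\cup\{\infty\}$. Each of the three possible cases gives a contradiction.

- If $|H(\zeta)|<1$, then $\zeta\in\Omega_{s'}$ and $0=u_n'(\zeta_n)\to u'(\zeta)\neq0$.
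- If $|H(\zeta)|=1$, then at $\zeta_n$ we have $H^n=-u'H/(nH')\to0$. Hence $|u_n(\zeta_n)|\to|u(\zeta)|>s-\varepsilon$.
- If $|H(\zeta)|>1$ or $\zeta=\infty$, choose $C$ and $d$ with $|u|\le C|H|^d$ on $\{|H|\ge1\}$. Then at $\zeta_n$ we have $|u_n|\ge|H|^d(|H|^{n-d}-C)\to\infty$.

Next, $\Gamma$ meets the real interval $(k(s),k(s'))$. Let $V$ be a disc of radius less than $\varepsilon$, centered at a point of the intersection, on which $HH'u'\ne0$. Suppose that $u_n'$ had no zero in $V$ for infinitely many $n$. The corresponding functions $nH^{n-1}H'/u'$ would omit $0$ and $-1$ in $V$, and by Montel's theorem they would form a normal family. This is impossible, since they tend to $0$ on one nonempty open subset of $V$ and to $\infty$ on another. So $u_n$ has a critical point in $V$ for all large $n$.

Finally, let $s\to1$ along a sequence, choosing one sufficiently large $n$ for each $s$. As $k(s)\to1/4$, the lemma follows. □

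*Proof of Theorem 4.1.* Over a disc that contains no critical value, a polynomial is an unbranched covering. Each component of the preimage is therefore mapped conformally onto the disc. Thus convergence under (a), (b) and (c) follows from Theorems 2.1, 2.2 and 3.1, respectively.

Now enlarge one of the constants. We first show that, for large $j$, there is a point satisfying the new condition whose orbit meets $c_j$. Write $N_f$ for the Newton map of $f$.

For (a), take $f=p_j$ and $x_0=c_j$. By Hurwitz's theorem, $p_j$ has a zero $x_j^*\to0$, and $p_j'(x_j^*)\to1$. Hence

$$\limsup_{j\to\infty}\frac{|c_j-x_j^*|\,|p_j'(x_j^*)|}{\rho_{p_j}(0)}\le\frac14 .$$

For (b), take $f=p_j$. By the equality case in the proof of Theorem 2.2, the nonconstant function $N_K$ takes the value $1/4$ at $k(2-\sqrt5)$. Near this point $N_{p_j}-c_j\to N_K-1/4$ uniformly. Hurwitz's theorem gives points $x_0^{(j)}\to k(2-\sqrt5)$ with $N_{p_j}(x_0^{(j)})=c_j$. For them $|p_j(x_0^{(j)})|\to\sqrt5-2$.

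For (c), take $f=p_j-1/4$. The Newton map of $K-1/4$ sends $0$ to $1/4$, and it is nonconstant because it fixes $k(1/4)=4/25$. In the same way we obtain points $x_0^{(j)}\to0$ with $N_f(x_0^{(j)})=c_j$. For them $|f(x_0^{(j)})|\to1/4$, while

$$\rho_f\bigl(f(x_0^{(j)})\bigr)\ge\rho_{p_j}(0)-|p_j(x_0^{(j)})|\ge1-o(1).$$

In each case $f(c_j)\ne0$ for large $j$, so $c_j$ is a pole of $N_f$. Thus $N_f$ is a rational map of degree at least two, and the point we have found is an iterated preimage of its repelling fixed point $\infty$. That point therefore lies in the Julia set of $N_f$.

Repelling periodic points are dense in the Julia set [16, §14], and the enlarged condition is open in $x_0$. So the condition is satisfied by a finite repelling periodic point. Its period exceeds one, because the finite fixed points of $N_f$ are the zeros of $f$, which are attracting. Its cycle avoids the fixed point $\infty$ and the zeros of $f$, and hence contains no critical point of $f$. □

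## 5. Applications to approximate zeros

Because the error bounds of Section 2 are attained, they also give exact constants for Smale's notion of an approximate zero. We use it in the form given in [1, Definition 7.1], with the error measured by the distance to $x^*$.

**Definition 5.1.** The point $x_0$ is an *approximate zero* of $f$, associated with the zero $x^*$, if (0.1) is well defined and

$$|x_n-x^*|\le\left(\tfrac12\right)^{2^{n-1}}|x_{n-1}-x^*|,\qquad n\ge1. \tag{5.1}$$

**Theorem 5.2.** *Let $f$ be analytic with $f(x^*)=0$, and suppose that $f_{x^*}^{-1}$ exists on $\mathrm B(0,\rho)$. Let $r_*=0.1751\cdots$ be the root of $128r^2=7(1-r)^3$ in $(0,1)$. Then $x_0$ is an approximate zero associated with $x^*$ if*

$$|x_0-x^*|\le\frac3{16}\,\frac{\rho}{|f'(x^*)|},$$

*and also if*

$$x_0\in f_{x^*}^{-1}(\mathrm B(0,\rho))\quad\text{and}\quad|f(x_0)|\le r_*\rho .$$

*Neither constant can be enlarged.*

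*Proof.* In the first case $q(t_0)\le q(3/16)=1/2$, and (5.1) follows from (2.2) and (2.3).

In the second case $r\le r_*<1/5$. By (1.9) and the identity (1.10), which holds throughout $G(\mathbb D)$,

$$|x_1-x^*|\le\frac{2r}{1-r}|x_0-x^*|\le\frac12|x_0-x^*| .$$

By (2.4), $t_1\le7/64$, so $q(t_1)\le1/4$. Then (2.2) and (2.3) give (5.1) for $n\ge2$.

For $f=K$, the equality cases of Theorems 2.1 and 2.2 show that (5.1) fails at $n=1$ when $3/16<t_0<1/4$, and at $n=2$ when $r_*<r<\sqrt5-2$. □

## 6. Further discussion of the dimension

The theorems of [1] hold in every Banach space. Ours are confined to one complex variable, and the following example shows that no choice of smaller constants removes this restriction.

**Example.** On $\mathbf C^2$ or $\mathbf R^2$, let

$$f(u,v)=(2u-w^3,\;w),\qquad w=\frac{5v-u^3}{4}.$$

The equation $f(u,v)=(y_1,y_2)$ has the unique solution

$$u=\frac{y_1+y_2^3}{2},\qquad v=\frac{4y_2+u^3}{5}.$$

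So $f^{-1}$ is a polynomial map, and it exists on balls of every radius.

At $x_0=(1,1)$ we have $f(x_0)=(1,1)$ and $f'(x_0)x_0=(\tfrac12,\tfrac12)$. Hence

$$x_1=x_0-f'(x_0)^{-1}f(x_0)=-x_0 .$$

Since $f$ is odd, $x_2=x_0$, and Newton's method does not converge. Taking the direct sum of $f$ with the identity gives such an example in every Banach space of dimension at least two.
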